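# Strong convergence and memory of stationary splitting methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting methods that store finitely many vectors and combine them, with constant real coefficients, with values of monotone operators and of their resolvents. Suppose that, in an infinite-dimensional Hilbert space, the evaluation points of such a method converge weakly to a common solution for every solvable smooth convex problem and every initial state. We prove that on some such problem they do not converge strongly. For weakly convergent resolvent splittings that call each of at least two operators once per iteration, the counterexample can be a feasibility problem for a convex set and a subspace. Infinite memory can remove the obstruction: a time-invariant Mann iteration converges strongly for all nonexpansive mappings with a fixed point if and only if its memory distribution has infinite mean.

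**Keywords:** Feasibility problem, monotone operator, splitting method, strong convergence, renewal sequence.

**2020 MSC:** 47H05, 47J25, 47J26, 90C25.

## 1. Introduction

The convex feasibility problem asks for a point common to finitely many closed convex sets. Often the sets are known only as solution sets of inclusions, equilibrium problems or fixed point problems. A splitting method then reaches them through the operators involved and their resolvents. The classical methods have constant parameters and converge weakly. Their failure to converge strongly has been shown one method at a time: for averaged iterations [15], the proximal point algorithm [16], alternating and averaged projections [18, 5], and the Douglas–Rachford algorithm [10]. Recent counterexamples concern Cesàro means [6, 7] and FISTA [29].

Strong convergence is usually restored by projecting onto auxiliary half-spaces [3] or by adding a vanishing viscosity term [17, 27, 22]. Zhang and Li [28] took the second route. For an equilibrium problem with resolvent $T_r$, an inclusion $0\in Ax+Bx$, a strict pseudocontraction $S$ and a contraction $f$, they studied
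$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\delta_nI+(1-\delta_n)S\big)(I+s_nB)^{-1}\big((I-s_nA)T_{r_n}x_n+e_n\big).\tag{1.1}$$
Here $r_n,s_n,\beta_n,\delta_n$ may be constant, but $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Is a parameter of this kind unavoidable? The known counterexamples do not decide this, since one may store more vectors, keep an anchor, call an operator several times or use negative coefficients. For sets given by their metric projections it is in fact avoidable: Dykstra's algorithm [8] has constant coefficients and converges strongly.

We show that for monotone operators no linear scheme with constant coefficients and finite memory can do the same. Precisely, if all evaluation points converge weakly to a common solution for every solvable smooth convex problem and every initial state, then strong convergence fails on one such problem, even for the Cesàro means (Theorem 3.1). The same holds for two convex sets, provided the normal vectors produced by the projections tend to zero on regular polyhedral problems. Theorem 3.2 allows variable coefficients when the scheme stays bounded under summable errors and its limiting state retains only the solution.

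We then allow infinite memory, with one call of a nonexpansive mapping per iteration. A time-invariant linear iteration can always converge strongly only if its kernel tends to zero in the mean (Theorem 3.6). For Mann iterations this condition is also sufficient (Theorem 3.7).

Our description of algorithms follows [19, 25]. Slowly shrinking spirals and widely separated time scales come from the earlier counterexamples [15, 1, 18]; explicit constructions on meshes appear in [6]. The new ingredient is that an unspecified convergent scheme can be steered along such a spiral, using only an estimate that its own convergence forces on it. The energy inequality in Theorem 3.6 is of a kind familiar for Volterra equations [23], whose ergodic theory is studied in [2]. For weak convergence of Mann iterations with memory, see [21, 12].

## 2. Preliminaries

Throughout, $H$ is a separable real Hilbert space of infinite dimension. We write $F(T)$ for the fixed point set of $T$, $P_C$ for the metric projection onto a closed convex set $C$, and $N_C$ for its normal cone operator, whose resolvent is $P_C$. Real matrices act on tuples of vectors by forming linear combinations. For $b\in\mathbb R^d$ and $p\in H$, put $bp=(b_1p,\dots,b_dp)$. Put $\mathbf 1=(1,\dots,1)$.

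Let $A_1,\dots,A_m$ be maximal monotone and let $A_0=0$. A *linear splitting scheme* keeps a state $z_n\in H^d$ and makes $\ell$ calls in each iteration:
$$v_n=E_nz_n+L_ng_n,\qquad z_{n+1}=M_nz_n+R_ng_n.\tag{2.1}$$
The matrices are real, and $L_n$ is strictly lower triangular. The $j$th call is of one of two types:

- *forward:* $y_{n,j}=v_{n,j}$ and $g_{n,j}=A_iv_{n,j}$;
- *backward:* $y_{n,j}=(I+sA_i)^{-1}v_{n,j}$ and $g_{n,j}=v_{n,j}-y_{n,j}$.

The matrices, the types, the indices $i$ and the steps $s>0$ are prescribed independently of the operators. The scheme is *stationary* if they do not depend on $n$. The $y_{n,j}$ are its *evaluation points*. A call to $A_0$ merely records a point, so any designated output can be counted among them.

Fix $\lambda\in(0,1]$, as small as desired. We use two classes of problems, each with solution set $\Omega\ne\emptyset$.

- Class $\mathcal G$: $A_1=\dots=A_m=\nabla\varphi$, where $\varphi$ is convex and $\nabla\varphi$ is $\lambda$-Lipschitz. Here $\Omega=\operatorname{argmin}\varphi$.
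- Class $\mathcal P$, for $m\ge2$ and backward calls only: $A_1=N_C$, $A_2=N_V$ and the other operators vanish. Here $C$ is closed and convex, $V$ is a closed affine subspace, and $\Omega=C\cap V$.

In both classes $\Omega$ is the set of common zeros of the $A_i$ and also the set of zeros of their sum. Both classes contain the zero problem. Both are closed under isometries, under dilations $A_i\mapsto tA_i(\cdot/t)$, and under countable direct sums of problems having $0$ as a solution.

A problem in $\mathcal G$ is *elementary* if $\nabla\varphi$ has finite-dimensional range and $\Omega$ has interior points. A problem in $\mathcal P$ is *elementary* if $C$ is a polyhedron whose interior meets $V$. Every run of a scheme on an elementary problem stays in a finite-dimensional subspace.

We shall also consider the time-invariant iteration with unlimited memory
$$x_n=u-\sum_{j=0}^{n-1}h_{n-j}(x_j-Tx_j),\qquad n\ge0,\tag{2.2}$$
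where $T:H\to H$ is nonexpansive and $h_1,h_2,\dots$ are real.

The following results will be used.

**Lemma 2.1** ([4]). *If $\varphi$ is convex and $\nabla\varphi$ is $\lambda$-Lipschitz with $\lambda\le1$, then $\nabla\varphi$ is $\lambda^{-1}$-inverse-strongly monotone and $I-\nabla\varphi$ is nonexpansive. If $T$ is nonexpansive, then $I-T$ is demiclosed at zero.*

**Lemma 2.2** (Herglotz; see [13]). *If $1+2\sum_{k\ge1}h_kz^k$ has real coefficients and is holomorphic with positive real part in the unit disc, then there is a probability measure $\sigma$ on the unit circle with $h_{|k|}=\int\zeta^k\,d\sigma(\zeta)$ for all $k\in\mathbb Z$, where $h_0=1$.*

**Lemma 2.3** ([14]). *Let $\mu_k\ge0$, $\sum_{k\ge1}\mu_k=1$ and $\sum k\mu_k=\infty$. If $h_0=1$ and $h_n=\sum_{k=1}^n\mu_kh_{n-k}$, then $h_n\to0$.*

Next we describe the problems that will serve as counterexamples. For $\mathcal G$, put $X=H$. For $\mathcal P$, write $H=X\oplus\ell^2$, where $X$ is infinite-dimensional and contains the components of the initial state. Let $\{e_k'\}$ be the standard basis of $\ell^2$. We write $\mathbb B(q,\delta)$ for a closed ball of $X$.

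A *wall* is a triple $(a,\xi,\varepsilon)$ consisting of a unit normal $a\in X$, a level $\xi\in\mathbb R$ and a weight $\varepsilon>0$. The *slack* of $x$ in this wall is $\langle a,x\rangle-\xi$. For a finite or infinite list $W$ of walls, put
$$K(W)=\{x\in X:\langle a_k,x\rangle\ge\xi_k\text{ for all }k\}.$$
We only consider lists with $\sum\varepsilon_k<\lambda$ and $K(W)\neq\emptyset$. Such a list defines a problem in $\mathcal G$ and a problem in $\mathcal P$, both with solution set $K(W)$:
$$\varphi_W(x)=\frac12\sum_k\varepsilon_k\big(\xi_k-\langle a_k,x\rangle\big)_+^2,$$
$$C_W=\{(x,t):t_k\ge\varepsilon_k(\xi_k-\langle a_k,x\rangle)\text{ for all }k\},\qquad V=X.$$
A finite list is *admissible* if $K(W)$ has interior points in $X$. The two problems are then elementary.

**Lemma 2.4.** *Fix a scheme, an initial state in $X^d$, a finite list $W$, a point $q\in K(W)$ and an integer $N$. Let $W'$ range over the extensions of $W$ with $q\in K(W')$, and let $\varepsilon$ be the total weight of the added walls. As $\varepsilon\to0$, the vectors computed in the first $N$ iterations for $W'$ tend to those for $W$, uniformly in $W'$. The same holds for (2.2) with $T=I-\nabla\varphi_W$.*

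*Proof.* All calls are nonexpansive mappings. It therefore suffices to compare the calls for $W$ and $W'$ at the finitely many arguments used in the run for $W$.

For each added wall, $(\xi_k-\langle a_k,x\rangle)_+\le\|x-q\|$. Hence $\|\nabla\varphi_{W'}(x)-\nabla\varphi_W(x)\|\le\varepsilon\|x-q\|$. If $y=(I+s\nabla\varphi_W)^{-1}v$, it follows that $\|(I+s\nabla\varphi_{W'})^{-1}v-y\|\le s\varepsilon\|y-q\|$.

For projections, note that the coordinates $t_k$ of the added walls vanish throughout the run for $W$. Let $v$ be an argument in that run and let $y=(x,t)=P_{C_W}v$. Summing over the added walls, put
$$y'=y+\sum_k\varepsilon_k(\xi_k-\langle a_k,x\rangle)_+e_k'.$$
Then $y'\in C_{W'}\subset C_W$ and $y'-y\perp v-y$. With $y''=P_{C_{W'}}v$, we obtain
$$\|y''-y\|^2\le\|v-y''\|^2-\|v-y\|^2\le\|y'-y\|^2\le\varepsilon^2\|x-q\|^2.\qquad\square$$

The next lemma is the main tool.

**Lemma 2.5.** *Suppose that finitely many sequences in $H$ are associated with each list $W$, and that each term depends continuously on $W$ in the sense of Lemma 2.4. Assume the following.*

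*(S1) If $W$ is admissible, all the sequences converge strongly to one point $p(W)\in K(W)$.*

*(S2) There is $\Lambda\ge1$ with the following property. Let $W$ be admissible and $p=p(W)$. Let $a\in X$ be a unit vector and let $\delta>0$ satisfy $\mathbb B(p+2\delta a,\delta)\subset K(W)$. Let $W_\varepsilon$ be $W$ followed by the wall $(a,\langle a,p\rangle+\delta,\varepsilon)$. Then $\|p(W_\varepsilon)-p\|\le\Lambda\delta$ for all small $\varepsilon$. If in addition*
$$\varepsilon_k(\langle a_k,p\rangle-\xi_k)>2\Lambda\delta\quad\text{for every wall of }W\text{ with }a_k\ne a,\tag{2.3}$$
*then $\operatorname{dist}(p(W_\varepsilon),p+\mathbb Ra)\to0$ as $\varepsilon\to0$.*

*Then there is a list for which none of the sequences converges strongly.*

*Proof.* We call the passage from $W$ to $W_\varepsilon$ a *push of depth $\delta$*. The list $W_\varepsilon$ is admissible for small $\varepsilon$, and $\langle a,p(W_\varepsilon)-p\rangle\ge\delta$.

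*Step 1: moving along a segment.* Let $W$ be admissible and $p=p(W)$. Let $w'=p+\Delta a$ be an interior point of $K(W)$, where $\Delta>0$ and $\|a\|=1$. Suppose that $\|a_k-a\|\le1/(2\Lambda)$ for every wall in which $p$ has zero slack. We claim that, for each $\eta>0$, finitely many walls with normal $a$ and arbitrarily small total weight can be added so that the new limit is at distance less than $\eta$ from $w'$.

The walls with zero slack satisfy $\langle a_k,a\rangle\ge1/2$. Thus $\mathbb B(p+2\delta a,\delta)\subset K(W)$ for small $\delta$. Make a push of depth $\delta$ and call the new limit $p_1$. For those same walls,
$$\langle a_k,p_1-p\rangle\ge\delta-\|a_k-a\|\Lambda\delta\ge\delta/2.$$
So, for small $\delta$, both $p_1$ and $p_1+\Delta a$ are interior points of $K(W)$, and $\|p_1+\Delta a-w'\|<\eta/3$.

Choose $\rho\in(0,\eta/3)$ such that every point of $X$ within $\rho$ of the segment $[p_1,p_1+\Delta a]$ has slack at least $\rho$ in all walls of $W$. Choose $\delta'>0$ with $3\Lambda\delta'\le\rho$ and with $2\Lambda\delta'<\rho\varepsilon_k$ for all walls of $W$.

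Now make repeated pushes of depth $\delta'$ in the direction $a$. While the current limit is within $\rho$ of the segment, both the ball condition in (S2) and (2.3) hold. Each push therefore increases the component along $a$ by an amount in $[\delta',\Lambda\delta']$. By choosing its weight small, we make it change the orthogonal component by less than $\rho/\lceil\Delta/\delta'\rceil$.

Stop as soon as the component along $a$ has increased by at least $\Delta$ from $p_1$. This takes at most $\lceil\Delta/\delta'\rceil$ pushes, and all earlier limits stay within $\rho$ of the segment. The last limit is within $\Lambda\delta'+\rho<2\eta/3$ of $p_1+\Delta a$. This proves the claim.

*Step 2: a spiral.* Identify $X$ with $L^2(\mathbb R)$, and let $\gamma(s)$ be the function $x\mapsto(4/\pi)^{1/4}e^{-2(x-s)^2}$. Then
$$\langle\gamma(s),\gamma(t)\rangle=e^{-(s-t)^2},$$
and $\|\gamma'\|$, $\|\gamma''\|$ are positive constants. For a large integer $k_0$, put
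$$\tau_k=\frac1{k+k_0},\qquad s_0=0,\quad s_{k+1}=s_k+\tau_k,\qquad \rho_0=1,\quad\rho_{k+1}=\rho_ke^{-2\tau_k^2}.$$
Put $w=p(\emptyset)-\gamma(0)$ and $w_k=w+\rho_k\gamma(s_k)$. Since $s_k\to\infty$ and $\inf\rho_k>0$, the sequence $\{w_k\}$ is not Cauchy.

Let $d_k$ be the unit vector along $w_{k+1}-w_k$. Since $w_{k+1}-w_k=\rho_k(\tau_k\gamma'(s_k)+O(\tau_k^2))$, we can fix $k_0$ so that
$$\|d_{k+1}-d_k\|\le1/(4\Lambda)\quad\text{for all }k.\tag{2.4}$$
Put $\theta_k=\rho_k(e^{-\tau_k^2}-e^{-2\tau_k^2})>0$. For $D\ge0$,
$$\langle w_{k+1}-w_k,\gamma(s_{k+1}+D)\rangle=\rho_ke^{-D^2}\big(e^{-2\tau_k^2}-e^{-\tau_k^2-2D\tau_k}\big)\ge-\theta_k,$$
with equality at $D=0$. Therefore
$$\langle w_{k+1}-w_k,x-w_{k+1}\rangle\ge\theta_k(\rho_{k+1}-\rho_{k+2})$$
for $x=w$ and for $x=w_l$ with $l\ge k+2$. So there are numbers $m_k>0$ with
$$\langle d_k,x-w_{k+1}\rangle\ge m_k\quad\text{for }x\in\{w,w_{k+2},w_{k+3},\dots\}.\tag{2.5}$$

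*Step 3: following the spiral.* Choose positive numbers $\eta_k\to0$ with $\eta_l\le m_k/4$ for $l>k$. Take them so small that, whenever $\|p-w_k\|<\eta_k$, the unit vector $a$ from $p$ towards $w_{k+1}$ is defined and satisfies
$$\|a-d_k\|\le\min\{m_k/8,\ 1/(8\Lambda)\}.\tag{2.6}$$
We construct admissible lists $W_0=\emptyset,W_1,W_2,\dots$, each extending the previous one, with $\|p(W_k)-w_k\|<\eta_k$. Stage $k$ passes from $W_k$ to $W_{k+1}$ by applying Step 1 with $w'=w_{k+1}$.

We check that Step 1 applies. A wall added in stage $k$ is satisfied by $p(W_{k+1})$. The points $x$ in (2.5) are within distance $2$ of $w_{k+1}$. By (2.5) and (2.6), their slack in such a wall is at least
$$\langle a,x-p(W_{k+1})\rangle\ge m_k-m_k/4-m_k/4=m_k/2.$$
Consequently $w$ satisfies all walls, and $w_{k+1}$ is an interior point of $K(W_k)$. Moreover, $p(W_k)$ can have zero slack only in the walls of stage $k-1$. By (2.4) and (2.6), their normal is within $1/(2\Lambda)$ of the direction used in stage $k$, as required.

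Once $W_k$ is constructed, choose $n_k>n_{k-1}$ such that the $n_k$th terms of all its sequences are within $\eta_k$ of $w_k$. By continuity, there is $\kappa_k>0$ such that any extension satisfied by $w$, with added weight at most $\kappa_k$, moves these terms by less than $\eta_k$. Carry out stage $k$ with total weight less than $2^{-k-1}\min\{\lambda,\kappa_0,\dots,\kappa_k\}$.

The union of the lists $W_k$ has total weight less than $\lambda$ and is satisfied by $w$. For this list, the $n_k$th term of each sequence is within $2\eta_k$ of $w_k$. None of the sequences is Cauchy. $\square$

## 3. Main results

**Theorem 3.1.** *Let a stationary linear splitting scheme be given, and let $\mathcal C$ be $\mathcal G$ or $\mathcal P$. Assume that, for every problem in $\mathcal C$ and every initial state, the sequences $\{y_{n,1}\},\dots,\{y_{n,\ell}\}$ converge weakly to one and the same point of $\Omega$. If $\mathcal C=\mathcal P$, assume also that $g_n\to0$ in every run on an elementary problem.*

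*Then, for every initial state, there is a problem in $\mathcal C$ for which none of these sequences, and none of their sequences of Cesàro means, converges strongly.*

*Proof.* *Step 1: the limiting state.* The subspace $\bigcap_{k\ge0}\ker EM^k$ of $\mathbb R^d$ is invariant under $M$ and annihilated by $E$. Factoring it out changes none of $v_n,g_n,y_n$, so we may assume that it is $\{0\}$. Then finitely many of the matrices $EM^k$, stacked together, have a left inverse.

Consider an elementary problem. The run is finite-dimensional, so $y_n\to\mathbf 1p$ strongly for some $p\in\Omega$. Also $g_n\to0$. In $\mathcal P$ this is assumed, and in $\mathcal G$ it holds because $g_{n,j}$ is a fixed multiple of $\nabla\varphi(y_{n,j})$. Hence $Ez_n\to\mathbf 1p$. Since $z_{n+k}-M^kz_n\to0$, we get $EM^kz_n\to\mathbf 1p$ for every $k$. Thus $z_n$ converges to a state $z^*$ with $EM^kz^*=\mathbf 1p$ for all $k$.

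Apply this to a problem with $0\notin\Omega$, and take inner products with $p/\|p\|^2$. We obtain $b\in\mathbb R^d$ with $EM^kb=\mathbf 1$ for all $k$. Since the kernels of the $EM^k$ have trivial intersection, it follows that
$$Mb=b,\qquad Eb=\mathbf 1,\tag{3.1}$$
and that in every run on an elementary problem
$$z_n\to bp\quad\text{for some }p\in\Omega.\tag{3.2}$$

*Step 2: a uniform estimate.* We show that there is a constant $\Gamma$ such that, for every problem in $\mathcal C$, every $q\in\Omega$ and every run started from any state $z_N$ at any time $N$,
$$\|y_{n,j}-q\|\le\Gamma\|z_N-bq\|\qquad(n\ge N,\ 1\le j\le\ell).\tag{3.3}$$
By (3.1), translating the problem by $-q$ and the state by $-bq$ translates all evaluation points by $-q$. The run started at $bq$ is constant. Dilating the problem and the state dilates the whole run.

So if (3.3) fails for every $\Gamma$, then for each $k\ge1$ there is a problem with solution $0$ and a state $z^k$ of norm $2^{-k}$ whose run has an evaluation point of norm greater than $k$. By stationarity, these runs may be started at time $0$. Take the direct sum of the problems and start from $\bigoplus_kz^k$. The scheme acts on each summand separately, so its evaluation points are unbounded. This contradicts weak convergence and proves (3.3).

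*Step 3: steering.* Fix the initial state. We apply Lemma 2.5 to the evaluation points and their Cesàro means. Continuity follows from Lemma 2.4, and (S1) follows from (3.2) and (3.3).

To check (S2), let $W,p,a,\delta$ be as there, and put $q=p+2\delta a\in K(W_\varepsilon)$. Let $0<\eta\le\delta$. By (3.2), there is $N$ with $\|z_N-bp\|<\eta$ in the run for $W$. By Lemma 2.4, the same inequality holds in the run for $W_\varepsilon$ when $\varepsilon$ is small. For that run, (3.3) gives
$$\|y_{n,j}-p\|\le\Gamma(\eta+2\delta\|b\|)+2\delta\le\Lambda\delta\qquad(n\ge N),$$
where $\Lambda=\Gamma(1+2\|b\|)+2$. This proves the first assertion of (S2).

Suppose now that (2.3) holds. Since $\varepsilon_k\le1$, every wall with $a_k\neq a$ is inactive at all points within $\Lambda\delta$ of $p$. That is, it contributes nothing to $\nabla\varphi_{W_\varepsilon}$ there, and its inequality in $C_{W_\varepsilon}$ is strict there.

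Let $\Pi$ be the orthogonal projection of $H$ onto $X\ominus\mathbb Ra$. In $\mathcal G$, each $g_{n,j}$ with $n\ge N$ is a multiple of $a$. In $\mathcal P$, it is a combination of normals $\varepsilon_ka_k+e_k'$ of active constraints, or else it lies in $X^\perp$. In either case $\Pi g_{n,j}=0$. Hence $\Pi z_n$ and $\Pi y_n$, for $n\ge N$, form a run on the zero problem. Applying (3.3) to that problem, with solution $\Pi p$, gives $\|\Pi(y_{n,j}-p)\|\le\Gamma\eta$. Therefore
$$\operatorname{dist}(p(W_\varepsilon),p+\mathbb Ra)\le\Gamma\eta$$
for all small $\varepsilon$. Since $\eta$ is arbitrary, (S2) holds, and Lemma 2.5 completes the proof. $\square$

Stationarity was used only to obtain (3.1)–(3.3). This gives a result for arbitrary control sequences.

**Theorem 3.2.** *Let a linear splitting scheme, not necessarily stationary, satisfy $M_nb=b$ and $E_nb=\mathbf 1$ for some $b\in\mathbb R^d$ and all $n$. Let $\mathcal C$ be $\mathcal G$ or $\mathcal P$. Assume that, for every initial state:*

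*(a) on every problem in $\mathcal C$, the evaluation points remain bounded when errors with summable norms are added to the state updates;*

*(b) on every elementary problem in $\mathcal C$, the error-free states converge to $bp$ for some $p\in\Omega$.*

*Then, for every initial state, there is a problem in $\mathcal C$ on which no sequence of error-free evaluation points $\{y_{n,j}\}_n$ converges strongly, nor do its Cesàro means.*

*Proof.* Only (3.3) needs to be checked. If it fails, Step 2 above gives problems and states $z^k$ of norm $2^{-k}$, now with starting times $N_k$. In the direct sum, keep the $k$th component at $0$ until time $N_k$ and then insert $z^k$. It enters as an error, or as part of the initial state if $N_k=0$. The errors are summable and the evaluation points are unbounded, contrary to (a). Step 3 now applies without change. $\square$

We first apply Theorem 3.1 to the problem behind (1.1).

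**Corollary 3.3.** *Fix $\alpha>0$ and $\kappa\in[0,1)$. No stationary linear scheme built from $T_r$, $(I+sB)^{-1}$, $A$ and $S$ has the following property: for all data satisfying the hypotheses of [28, Theorem 3.1] with these constants, and for all initial states, its evaluation points converge strongly to a common point of $F(S)\cap(A+B)^{-1}(0)\cap EP(F)$.*

*Proof.* Let $\lambda=\min\{1,1/\alpha\}$. Given a problem in $\mathcal G$, take $C=H$ and
$$F(x,y)=\varphi(y)-\varphi(x),\qquad A=B=\nabla\varphi,\qquad S=I-\nabla\varphi.$$
These data satisfy the hypotheses by Lemma 2.1. We have $T_r=(I+r\nabla\varphi)^{-1}$, and the solution set is $\operatorname{argmin}\varphi$. The stated property would contradict Theorem 3.1. $\square$

**Corollary 3.4.** *Let $m\ge2$. Consider a stationary scheme whose calls consist of exactly one backward call to each of $A_1,\dots,A_m$. Suppose that, whenever the $A_i$ are maximal monotone and their sum has a zero, the states converge weakly from every initial state and the evaluation points converge weakly to a common zero of the sum.*

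*Then, for every initial state, there are a closed convex set $C$ and a closed linear subspace $V$ meeting $C$ such that no sequence of evaluation points converges strongly for the operators $N_C,N_V,0,\dots,0$.*

*Proof.* On an elementary problem in $\mathcal P$, the states converge strongly to a fixed point $z^*$ of the iteration. At $z^*$ all evaluation points equal some $p\in C\cap V$. Index the calls by their operators, and let $s_i$ and $g_i$ be the step and the value of the $i$th call at $z^*$.

The operators $\tilde A_ix=g_i/s_i+x-p$ give the same answers to these calls, so $z^*$ is a fixed point for them too. Their sum has a unique zero, which by hypothesis must be $p$. Hence $\sum_ig_i/s_i=0$.

Now $g_i=0$ for $i\ge3$, and $g_2\perp V-p$. Thus $g_1\in N_C(p)$ is orthogonal to $q-p$ for a point $q\in V\cap\operatorname{int}C$. This forces $g_1=0$, and then $g_2=0$. So $g_n\to0$ and Theorem 3.1 applies. The subspace in its counterexample is $V=X$. $\square$

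The hypotheses hold for the Douglas–Rachford algorithm [26] and the Malitsky–Tam algorithm [20].

**Remark 3.5.** (a) The extra assumption for $\mathcal P$ in Theorem 3.1 cannot be dropped. Dykstra's algorithm is stationary and converges strongly, also from a warm start [8, 24]. Its normal vectors need not tend to zero.

(b) Suppose a stationary scheme satisfies (3.1) and is designed only for initial states $bu$, but still converges after errors in finitely many of the $g_{n,j}$. Such errors reach every state built on the $M$-invariant subspace $\mathbb Rb+\sum_k\operatorname{ran}M^kR$. Theorem 3.1 then applies to the scheme restricted to this subspace.

(c) Viscosity and Halpern iterations with a stored anchor escape Theorem 3.2 because the anchor does not converge to the solution.

We now turn to iteration (2.2), where no assumption on other initial states or on errors is needed. A stationary scheme with one call to $I-T$, satisfying (3.1) and started at $bu$, has the form (2.2) with $h_k=-EM^{k-1}R$. In that case $h(z)=\sum_{k\ge1}h_kz^k$ is rational.

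**Theorem 3.6.** *Let $h_1,h_2,\dots$ be real numbers such that (2.2) converges weakly to a fixed point for every $u\in H$ and every nonexpansive $T:H\to H$ with $F(T)\ne\emptyset$. Then*
$$\bar h=\lim_{n\to\infty}\frac1n\sum_{k=1}^nh_k$$
*exists and lies in $[0,1]$. If $h(z)$ is rational, then $\bar h>0$. Whenever $\bar h>0$, there is for each $u$ a problem in $\mathcal G$ such that (2.2), with $T=I-\nabla\varphi$, does not converge strongly.*

*Proof.* Identify a plane in $H$ with $\mathbb C$. Let $T$ be multiplication by $\omega$ on this plane, where $|\omega|\le1$, and the identity on its complement. Start at $u=1$. The iterates are bounded, so $x_\omega(z)=\sum x_nz^n$ is holomorphic in the unit disc. As formal power series,
$$x_\omega(z)\big(1+(1-\omega)h(z)\big)=(1-z)^{-1}.\tag{3.4}$$
Taking $\omega=0$ shows that $h$ extends meromorphically to the disc. By (3.4), it omits all values $-1/(1-\omega)$ with $\omega\ne1$, and these fill the half-plane $\operatorname{Re}\zeta\le-1/2$. Hence $h$ has no poles and $\operatorname{Re}(1+2h)>0$.

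Let $\sigma$ be given by Lemma 2.2. Then $|h_k|\le1$ and $\bar h=\sigma(\{1\})$. For any finite family of vectors $g_j$, taking norms in the complexification of $H$, we have
$$\sum_{j,n}h_{|n-j|}\langle g_j,g_n\rangle=\int\Big\|\sum_j\zeta^jg_j\Big\|^2d\sigma(\zeta)\ge\bar h\Big\|\sum_jg_j\Big\|^2.\tag{3.5}$$
For $\omega=0$ we have $x_n\to0$, so (3.4) gives $|h(t)|\to\infty$ as $t\uparrow1$. If $h$ is rational, it therefore has a pole at $1$, and $\bar h=\lim_{t\uparrow1}(1-t)h(t)\neq0$.

Assume now that $\bar h>0$. Consider a problem in $\mathcal G$ with $\mathbb B(q,\delta)\subset\Omega$, and put $g_n=\nabla\varphi(x_n)$. If $g_n\neq0$, apply Lemma 2.1 to $x_n$ and the solution $q+\delta g_n/\|g_n\|$. This gives, for all $n$,
$$\delta\|g_n\|+\tfrac12\|g_n\|^2\le\langle g_n,x_n-q\rangle.\tag{3.6}$$
Fix $N$. For $n\ge N$ write
$$x_n=\bar x_n-\sum_{N\le j<n}h_{n-j}g_j,\qquad \bar x_n=u-\sum_{j<N}h_{n-j}g_j.\tag{3.7}$$
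Suppose that some point $p$ satisfies $\|\bar x_n-p\|\le\delta/2$ for all $n\ge N$. Sum (3.6) over $N\le n\le N'$, and let $G$ be the sum of the corresponding $g_n$. By (3.5),
$$\delta\sum\|g_n\|\le\sum\langle g_n,\bar x_n-q\rangle-\frac{\bar h}2\|G\|^2\le\frac\delta2\sum\|g_n\|+\langle G,p-q\rangle-\frac{\bar h}2\|G\|^2.$$
The last two terms are at most $\|p-q\|^2/(2\bar h)$. Therefore
$$\sum_{n\ge N}\|g_n\|\le\frac{\|p-q\|^2}{\bar h\,\delta}.\tag{3.8}$$

We apply Lemma 2.5 to $\{x_n\}$. Condition (S1) holds because the runs for admissible lists are finite-dimensional. Let $W,p,a,\delta$ be as in (S2), and let $0<\eta\le\delta/2$.

In the run for $W$, estimate (3.8) with $N=0$ and with $u$ in place of $p$ shows that $\sum\|g_n\|<\infty$. Since $x_n\to p$ and $|h_k|\le1$, (3.7) shows that $\sup_{n\ge N}\|\bar x_n-p\|<\eta$ for some $N$. By Lemma 2.4 and $|h_k|\le1$, this remains true in the run for $W_\varepsilon$ when $\varepsilon$ is small.

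For that run, apply (3.8) with $q=p+2\delta a$. We obtain
$$\|x_n-p\|\le\eta+4\delta/\bar h\le\Lambda\delta\quad(n\ge N),\qquad\Lambda=5/\bar h.$$
If (2.3) holds, then all $g_n$ with $n\ge N$ are multiples of $a$. By (3.7), $\operatorname{dist}(x_n,p+\mathbb Ra)\le\eta$ for $n\geq N$. This proves (S2), and Lemma 2.5 gives the required problem. $\square$

For Mann iterations, the necessary condition $\bar h=0$ is also sufficient. Let $\mu_k\ge0$ with $\sum_{k\ge1}\mu_k=1$, and put $\nu_n=\sum_{k>n}\mu_k$. Consider
$$x_n=\nu_nu+\sum_{k=1}^n\mu_kTx_{n-k},\qquad n\ge0.\tag{3.9}$$
This is the time-invariant rule $x_n=\sum_{k\ge1}\mu_kTx_{n-k}$, with the values $Tx_j$ for $j<0$ set equal to $u$.

**Theorem 3.7.** *Iteration (3.9) converges strongly to a fixed point for every $u\in H$ and every nonexpansive $T:H\to H$ with $F(T)\neq\emptyset$ if and only if*
$$\sum_{k\ge1}k\mu_k=\infty.$$
*In that case the limit is $P_{F(T)}u$, and this remains true if $T$ is evaluated with summable errors.*

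*Proof.* Put $\mu(z)=\sum\mu_kz^k$. Comparing generating functions shows that (3.9) is (2.2) with $h=\mu/(1-\mu)$. So, with $h_0=1$, the $h_n$ satisfy the recursion in Lemma 2.3. Moreover,
$$\lim_{t\uparrow1}(1-t)h(t)=\Big(\sum_kk\mu_k\Big)^{-1}.$$
Necessity now follows from Theorem 3.6.

For sufficiency we combine Lemma 2.3 with the standard argument for Halpern's iteration. We have $0\le h_n\le1$, $h_n\to0$ and $\sum_{j=0}^nh_{n-j}\nu_j=1$. By induction,
$$c_n\le\sum_{k=1}^n\mu_kc_{n-k}+c_n'\ \text{ for all }n\quad\Longrightarrow\quad c_n\le\sum_{j=0}^nh_{n-j}c_j'.\tag{3.10}$$
Let $q=P_{F(T)}u$. Induction also gives $\|x_n-q\|\le\|u-q\|$. Since
$$x_{n+1}-x_n=\mu_{n+1}(Tu-u)+\sum_{k=1}^n\mu_k(Tx_{n+1-k}-Tx_{n-k}),$$
(3.10) yields $\|x_{n+1}-x_n\|\le h_{n+1}\|Tu-u\|\to0$. By dominated convergence,
$$x_n-Tx_n=\nu_n(u-Tx_n)+\sum_{k=1}^n\mu_k(Tx_{n-k}-Tx_n)\to0.$$
By Lemma 2.1, all weak cluster points of $\{x_n\}$ are fixed points. Hence $\limsup_n\langle u-q,x_n-q\rangle\le0$.

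The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity give
$$\|x_n-q\|^2\le\sum_{k=1}^n\mu_k\|x_{n-k}-q\|^2+2\nu_n\langle u-q,x_n-q\rangle.$$
By (3.10),
$$\|x_n-q\|^2\le2\sum_{j=0}^nh_{n-j}\nu_j\langle u-q,x_j-q\rangle.$$
The weights $h_{n-j}\nu_j$ are nonnegative, sum to one, and tend to zero for each fixed $j$. Therefore $x_n\to q$.

Finally, if the $j$th evaluation has error $e_j$, then (3.10) bounds the change in $x_n$ by $\sum_{j<n}h_{n-j}\|e_j\|$. This tends to zero when $\sum\|e_j\|<\infty$. $\square$

**Corollary 3.8.** *Let $C,A,B,F,S$, the constants $\alpha,\kappa$ and the nonempty set $\Omega=F(S)\cap(A+B)^{-1}(0)\cap EP(F)$ be as in [28, Theorem 3.1]. Fix $r>0$, $s\in(0,2\alpha)$ and $\delta\in[\kappa,1)$, and put*
$$T=\big(\delta I+(1-\delta)S\big)(I+sB)^{-1}(I-sA)T_r.$$
*If $\sum k\mu_k=\infty$, for example if $\mu_k=1/(k(k+1))$, then (3.9) converges strongly to $P_\Omega u$.*

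*Proof.* The mapping $T_r$ is firmly nonexpansive with fixed point set $EP(F)$ [11]. The mapping $\delta I+(1-\delta)S$ is nonexpansive with fixed point set $F(S)$ [9]. So $T$ is nonexpansive and $\Omega\subset F(T)$.

Let $x\in F(T)$ and $q\in\Omega$. Put $z=T_rx$ and $y=(I+sB)^{-1}(z-sAz)$. Then
$$\|x-q\|^2\le\|y-q\|^2\le\|x-q\|^2-\|x-z\|^2-s(2\alpha-s)\|Az-Aq\|^2-\|z-y-s(Az-Aq)\|^2.$$
Hence $x=z=y$, and then $Sx=x$. Thus $F(T)=\Omega$, and Theorem 3.7 applies. $\square$

**Remark 3.9.** For kernels outside the Mann class, Theorem 3.6 shows that $\bar h=0$ is necessary for strong convergence, but we have not proved a converse. Our results also do not cover coefficients computed from the iterates, as in the hybrid projection methods of [3].
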